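\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ack}{\mathrm{Ack}}

\title{On the Complexity of Lower Envelopes and the Number of Regions of Piecewise Linear Neural Networks on Curved Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on the number of linear regions of a neural network (NN) rely on convexity, which is lost when the inputs lie on a curved set of dimension $d$. Even for one Maxout unit, the count then becomes a classical problem of discrete geometry, the complexity of a lower envelope. We prove that the lower envelope of $n$ semialgebraic functions of $d$ variables, of bounded complexity and in general position, has at most $n^d2^{C\alpha(n)^C}$ faces, where $\alpha$ is the inverse Ackermann function. This is the conjectured Davenport--Schinzel bound, in every dimension. The best general bound had been $O(n^{d+\varepsilon})$ since 1994. We then consider layers of arbitrary continuous and piecewise-linear (CPWL) activations, and show that the bound for arrangements of convex partitions of $\R^d$ holds on curved domains up to a subpolynomial factor. This yields nearly sharp bounds for deep NNs and the bound $O(n^d\log^Cn)$ for overlays of envelopes.
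\end{abstract}

\section{Introduction}

A feedforward NN with CPWL activations computes a composition
\begin{equation}\label{eq:nn}
f_L\circ\cdots\circ f_1,\qquad f_\ell\colon\R^{d_\ell}\to\R^{d_{\ell+1}},
\end{equation}
in which the $k$th component of $f_\ell$ is affine on each of $\kappa_{\ell,k}$ convex regions. The number of linear regions of \eqref{eq:nn} is a standard measure of expressiveness \cite{MPCB,STR,MRZ}. Goujon, Etemadi, and Unser \cite{GEU} bounded it for arbitrary activations by means of two facts. First, restricting a convex partition to an affine subspace creates no new region. Second, $N$ convex partitions of $\R^d$ with $n_1,\ldots,n_N$ regions have a common refinement with at most
\begin{equation}\label{eq:beta}
\beta^d(n_1,\ldots,n_N)=\sum_{I\subset\{1,\ldots,N\},\ |I|\le d}\ \prod_{k\in I}(n_k-1)
\end{equation}
regions, and this number is attained.

Data are commonly modeled as lying on a curved set whose dimension $d$ is much smaller than $d_1$. Average region densities on such sets have been studied for ReLU NNs \cite{TK}. For the maximal count, both facts above fail, and each failure leads to an old problem.

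\begin{itemize}
\item \emph{Lower envelopes.} On a polynomial manifold, a Maxout unit of rank $n$ is a maximum of $n$ polynomials, and each of its regions can break into many pieces. For $d=1$, the number of pieces is at most the maximal length $\lambda_r(n)$ of a Davenport--Schinzel sequence of some fixed order $r$, and $\lambda_r(n)\le n2^{C\alpha(n)^C}$ \cite{HS,ASS,Niv}. The bound $O(n^{d-1}\lambda_r(n))$ has been conjectured for every $d$ (see \cite{SS,AS}). It is known in special cases, notably for simplices \cite{PS}. To our knowledge, the best general bound is $O(n^{d+\varepsilon})$, due to Halperin and Sharir for $d=2$ \cite{HalS} and to Sharir for all $d$ \cite{Sha}; see also \cite{AES}.
\item \emph{Overlays.} A layer superimposes several such partitions. For the overlay of two envelopes, the bound $O(n^{d+\varepsilon})$ was proved for $d=2$ in \cite{ASchS} and for $d=3$ in \cite{KS}, and these works leave higher dimensions open. For $W$ activations with $\kappa$ regions each, counting sign patterns \cite{War} only gives $O((W\kappa^2)^d)$.
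\end{itemize}

We obtain three results.
\begin{enumerate}[label=(\roman*)]
\item The conjectured bound for lower envelopes, in every dimension (Theorem \ref{th:env}). This is the main result.
\item An extension of \eqref{eq:beta} to curved domains (Theorem \ref{th:arr}). It loses a polylogarithmic factor when $N$ is fixed and covers overlays in every dimension.
\item A bound for deep CPWL NNs whose exponent is the dimension of the domain, both for the width and for the activation complexity (Theorem \ref{th:deep}).
\end{enumerate}
Section \ref{sc:pre} fixes the notation and states the published results that we use. Section \ref{sc:env} treats one unit, and Section \ref{sc:net} treats layers and networks. The proofs are collected in the appendices.

\section{Mathematical Preliminaries}\label{sc:pre}

\subsection{Semialgebraic Sets and Curved Domains}

A set has \emph{complexity} at most $b$ if it is a Boolean combination of sign conditions on at most $b$ polynomials of degree at most $b$. The complexity of a function is that of its graph. Unless stated otherwise, the positive constants $c,C$, the notation $O(\cdot)$, and the word ``bounded'' refer to quantities that depend only on $d$ and $b$. Sets defined from such data by a first-order formula of bounded length have bounded complexity and boundedly many connected components. Inside a closed ball, they admit a compatible triangulation of bounded complexity \cite{BPR}.

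\begin{definition}[Chart]
A \emph{$(d,b)$-chart} is a map $\gamma$ from a subset of $\R^d$ to $\R^{d_1}$ such that the preimage of every open or closed half-space has complexity at most $b$.
\end{definition}

A polynomial map of degree $b$ is a $(d,b)$-chart, whatever $d_1$ is. By cell decomposition, every semialgebraic set of dimension $d$ is a finite union of images of charts.

\subsection{Lower Envelopes}

\begin{definition}[General position, faces]
A finite family $F$ of $C^1$ functions $\R^d\to\R$ of complexity at most $b$ is \emph{in general position} if functions that take the same value at a point always have affinely independent gradients there. Let $T_F(x)$ be the set of functions of $F$ that are minimal at $x$. The \emph{faces} of the lower envelope are the connected components of the level sets of $T_F$. The faces of the \emph{overlay} of $F_1,\ldots,F_N$ are those of the level sets of $(T_{F_1},\ldots,T_{F_N})$.
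\end{definition}

By the semialgebraic Sard theorem, adding generic constants to the functions ensures general position. The set $Y_T$ on which all functions of $T\subset F$ agree is then empty or a $C^1$ manifold of dimension $d+1-|T|$. A \emph{vertex} is a pair $(x,T)$ with $|T|=d+1$ and $x\in Y_T$. Each $T$ gives $O(1)$ vertices. The \emph{level} of $(x,T)$ is the number of functions that are strictly below those of $T$ at $x$. We write $V(F)$ for the number of vertices of level $0$.

We set $\Ack_1(x)=2x$ and, for $i\ge2$, $\Ack_i(0)=1$ and $\Ack_i(x)=\Ack_{i-1}(\Ack_i(x-1))$. Then $\alpha(n)$ is the least $i\ge1$ such that $\Ack_i(i)\ge n$.

\subsection{Useful Results}

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Sampling} \cite{VC}. Consider a class of sets defined by a semialgebraic relation of bounded complexity, so that its VC dimension is bounded. For each $\theta>0$, there is an integer $q$ with the following property. For every finitely supported probability measure, with probability at least $1-\theta$, the empirical measure of $q$ independent samples is within $\theta$ of it on every set of the class.
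\item \emph{Separators} \cite{AST,LT}. Let a graph with $m$ vertices be drawn without crossings on a $C^1$ surface of bounded complexity, hence of bounded genus. For each $r\ge1$, one can delete $O(m/\sqrt r)$ vertices so that all components have at most $r$ vertices.
\item \emph{Boxes} \cite{Erd}. If $|X_i|\le m$ for all $i$, then every subset of $X_1\times\cdots\times X_d$ with more than $C_{d,s}m^{d-1/s^{d-1}}$ elements contains a product of $d$ sets of size $s$.
\item \emph{Polynomial partitions} \cite{GK,ST}. For a finite $S\subset\R^d$ and $D\ge1$, there is a nonzero polynomial $P$ of degree $O(D)$ such that each of the $O(D^d)$ components of $\{P\ne0\}$ contains at most $|S|/D^d$ points of $S$. The zero set of a nonzero polynomial of degree at most $b$ meets $O(D^{d-1})$ of these components.
\end{enumerate}

\section{Maximum Number of Regions of a Maxout Unit}\label{sc:env}

\subsection{Upper Bound for Lower Envelopes}

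\begin{theorem}[Lower envelopes]\label{th:env}
For all $d$ and $b$, there is a constant $C$ such that the lower envelope of $n$ functions $\R^d\to\R$ of complexity at most $b$ in general position has at most
\begin{equation}\label{eq:main}
n^d\,2^{C\alpha(n)^C}
\end{equation}
faces.
\end{theorem}

The literature also allows partially defined and nonsmooth functions, called surface patches. A point $x$ is an \emph{inner vertex} of their envelope if two conditions hold. First, $d+1$ of the functions are $C^1$ near $x$, with a common value $y$ and affinely independent gradients at $x$. Second, for some $\eta>0$, the others exceed $y+\eta$ near $x$ wherever they are defined.

\begin{corollary}\label{cr:patch}
The lower envelope of any $n$ surface patches of complexity at most $b$ over $\R^d$ has at most $n^d2^{C\alpha(n)^C}$ inner vertices.
\end{corollary}

\begin{corollary}\label{cr:maxout}
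Let $\gamma\colon\R^d\to\R^{d_1}$ be a polynomial map of degree at most $b$. For all weights and almost all biases, a Maxout unit of rank $\kappa$ composed with $\gamma$ has at most $\kappa^d2^{C\alpha(\kappa)^C}$ connected regions. The constant does not depend on $d_1$.
\end{corollary}

A few comments are in order.
\begin{itemize}
\item For fixed $t$, one has $\lambda_{2t+2}(n)\ge n2^{\Omega(\alpha(n)^t)}$ \cite{ASS}. Hence \eqref{eq:main} is $O(n^{d-1}\lambda_r(n))$ for some $r=r(d,b)$, which is the conjectured form.
\item For patches in general position, inner vertices are the essential case. The analysis of \cite{Sha} counts the others by $O(n)$ envelopes in $d-1$ variables.
\item The exponent $d$ is optimal already for quadratic $\gamma$. Among the functions $0$ and $16(x_i-j)^2-1$, with $1\le i\le d$ and $1\le j\le m$, the first is minimal on $(m+1)^d$ separate regions. This persists under small perturbations.
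\item The second factor in \eqref{eq:main} cannot be replaced by a constant, since $n$ segments in the plane can have an envelope with $\Omega(n\alpha(n))$ vertices \cite{WS}.
\end{itemize}

\subsection{Probes Along 1D Paths}\label{sc:probes}

Theorem \ref{th:env} is classical for $d=1$, so let $d\ge2$. We explore $F$ along the curves $Y_\tau$ with $|\tau|=d$. Choose the first coordinate axis so that it is not orthogonal to any of these curves at a vertex. An \emph{arc} is a component of the part of a curve where the tangent is not orthogonal to this axis.

Each curve has $O(1)$ arcs, and the first coordinate is strictly monotone on each of them. A vertex $(x,T)$ lies on $d+1$ arcs, one in each $Y_{T\setminus\{g\}}$, and we say that $g$ \emph{crosses} this arc there. A \emph{step} leads from a vertex to a neighboring one on an arc. It changes the level by at most one.

\begin{definition}[Probes]
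Let $k_1<\cdots<k_s$ be even positive integers. A \emph{probe} with these scales is a sequence $v_0,v_1,\ldots,v_{\delta_s}$ of consecutive vertices of an arc, in either direction, with indices $0=\delta_0<\cdots<\delta_s$ such that all $v_{\delta_j}$ have level $0$ and
\[
\delta_{j-1}<k_j/2,\qquad k_j\le\delta_j\qquad(1\le j\le s).
\]
Its $j$th \emph{window} consists of the $v_i$ with $k_j/2\le i<k_j$. A \emph{system} is a set of probes with the same scales in which probes on the same arc are disjoint.
\end{definition}

We measure the excess over $n^d$ by
\[
\omega(F)=\max\Big(1,\ \max_{\emptyset\ne G\subset F}V(G)/|G|^d\Big).
\]

\begin{proposition}[A large excess creates many probes]\label{pr:many}
For all $s\ge1$, $\varepsilon>0$, and $K$, there is a constant $C'=C'(d,b,s,\varepsilon,K)$ with the following property. If $\log_2\omega(F)\ge C'\alpha(|F|)^{2s}$, then some $G\subset F$ has a system of at least $\omega(F)|G|^dk_1^{-\varepsilon}$ probes with $s$ scales and $k_1\ge K$.
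\end{proposition}

\begin{proposition}[Probes are scarce]\label{pr:few}
There are $s$, $\varepsilon>0$, and $K$, which depend only on $d$ and $b$, such that in every family $G$ in general position, every system with $s$ scales and $k_1\ge K$ has fewer than $\omega(G)|G|^dk_1^{-\varepsilon}$ probes.
\end{proposition}

Proposition \ref{pr:many} combines the index of a vertex, introduced in \cite{HalS,Sha}, with random sampling \cite{CS} and a variant of the interval chains of \cite{AKNSS}.

Proposition \ref{pr:few} is the main new step. From a large system of probes, we extract $O(s)$ functions whose envelope has $\Omega(s^{d+1})$ vertices, which is impossible for large $s$. Localizing in this way would normally call for an efficient decomposition of space. We only use separators on the two-dimensional surfaces $Y_\sigma$ with $|\sigma|=d-1$. They show that neighboring arcs are crossed by functions from a small common pool. Min-wise hashing \cite{Bro} then assembles these pairwise relations into a $d$-dimensional grid.

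The proofs of all statements of this section are in Appendix \ref{ap:env}.

\section{Maximum Number of Regions of CPWL NNs on Curved Domains}\label{sc:net}

\subsection{Single Hidden Layer: Arrangements}

Two regions of a convex partition are separated by a hyperplane. This property survives on a chart, and it is the only one that we need.

\begin{definition}[Separated family]
A finite family of subsets of $\R^d$ is \emph{$b$-separated} if, for any two of its members, some set of complexity at most $b$ contains the first and is disjoint from the second.
\end{definition}

\begin{theorem}[Arrangements]\label{th:arr}
Let $\mathcal F_1,\ldots,\mathcal F_N$ be $b$-separated families in $\R^d$ with $n_1,\ldots,n_N\in\{1,\ldots,\kappa\}$ members. The number of tuples $(A_1,\ldots,A_N)\in\mathcal F_1\times\cdots\times\mathcal F_N$ with a nonempty intersection is at most
\begin{equation}
C\,(1+\log\kappa)^C\,e^{C\sqrt{\log N}}\;\beta^d(n_1,\ldots,n_N).
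\end{equation}
\end{theorem}

The members may be arbitrarily complicated. The proof shows that all but a few of them nevertheless meet a polynomial partition no more often than a hypersurface does, up to a constant. For $d=1$, this is a familiar property of Davenport--Schinzel sequences cut into blocks \cite{Niv}.

\begin{corollary}[Overlays]\label{cr:overlay}
For fixed $N$, the overlay of $N$ families in general position with $n\ge2$ functions in total has $O(n^d\log^Cn)$ faces. The implied constant also depends on $N$.
\end{corollary}

\subsection{Multiple Hidden Layers}

Fix a linear convex partition of each component of each layer in \eqref{eq:nn}. To break ties, fix a generic direction $u$ for each partition, and assign $y$ to the region that contains $y+tu$ for all small $t>0$. The \emph{pattern} of an input lists the regions to which it is assigned throughout the NN. The NN is affine on each set of inputs with a common pattern.

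\begin{theorem}[Deep NNs]\label{th:deep}
Suppose that all $\kappa_{\ell,k}\le\kappa$. On the image of a $(d,b)$-chart, the number of patterns of the NN \eqref{eq:nn} is at most
\begin{equation}
\prod_{\ell=1}^L C\,(1+\log\kappa)^C\,e^{C\sqrt{\log d_{\ell+1}}}\;\beta^d(\kappa_{\ell,1},\ldots,\kappa_{\ell,d_{\ell+1}}).
\end{equation}
\end{theorem}

For width $W$, this is $(W\kappa)^{(d+o(1))L}$ as $W\kappa\to\infty$, uniformly in $L$ and $d_1$. The exponent cannot be lowered on any domain that contains a $d$-dimensional $C^1$ manifold. Indeed, some affine image of such a domain contains $[0,1]^d$, on which the sawtooth constructions of \cite{MPCB,GEU} produce $\Omega((W\kappa)^{dL})$ patterns for fixed $d$ and $L$ and for $W\ge d$, $\kappa\ge2$. The proofs for this section are in Appendix \ref{ap:net}.

\section{Conclusion}

On a curved domain of dimension $d$, a Maxout unit has at most $\kappa^d$ regions, up to a factor of inverse-Ackermann type. This settles the conjectured bound for lower envelopes in all dimensions. For whole layers, curvature changes the flat count by at most a subpolynomial factor.

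Two questions remain. We have not obtained an inverse-Ackermann factor for overlays, where the curves are too numerous for the counting in Proposition \ref{pr:many}. We have also made no attempt to find the best order $r(d,b)$, and our constants are very large.

\appendix
\section*{Appendices}

\section{Proofs for Section \ref{sc:env}}\label{ap:env}

\subsection{Three Lemmas}

\begin{lemma}[Faces]\label{lm:faces}
For fixed $N$, the number of faces of the overlay of $N$ families in general position is at most a constant times the number of values of $\mathbf T=(T_{F_1},\ldots,T_{F_N})$.
\end{lemma}

\begin{proof}
Take a closed ball $B$ that meets every face. It suffices to count the components $\Gamma$ of the level sets of $\mathbf T$ in $B$. Each value $\mathbf t$ involves at most $N(d+1)$ functions. Fix for it a triangulation of $B$, of bounded complexity, on whose open simplices the order of these functions is constant.

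Let $x$ be the lexicographically smallest point of $\overline\Gamma$, and use the triangulation of $\mathbf t=\mathbf T(x)$. Choose an open simplex $\xi$ with $x\in\overline{\Gamma\cap\xi}$. The point $x$ has arbitrarily small open neighborhoods $O$ in $B$ such that $O\cap\xi$ is connected. Near $x$, only functions of $\mathbf t$ can be minimal, so $O\cap\xi\subset\Gamma$. Hence $(x,\xi)$ determines $\Gamma$.

The open simplex $\xi'$ that contains $x$ is a face of $\xi$. Thus $O\cap\xi'\subset\overline\Gamma$, and $x$ is a local lexicographic minimum of $\xi'$. Such minima form a countable set of bounded complexity, so their number is bounded. Each $\mathbf t$ therefore accounts for boundedly many $\Gamma$.
\end{proof}

The \emph{index} of a vertex $(x,T)$ is the number of points of $Y_T$ whose first coordinate is larger than that of $x$. It is at most some constant $Q$, and it does not depend on the functions outside $T$. Let $V_j(G)$ count the vertices of level $0$ and index at most $j$, and define $\omega_j$ from $V_j$ as $\omega$ is defined from $V$. Then $1=\omega_{-1}\le\omega_0\le\cdots\le\omega_Q=\omega$.

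\begin{lemma}[Shallow vertices, after \cite{CS}]\label{lm:cs}
For $k\ge1$, a family $G$ of $n$ functions has $O(\omega_j(G)\,k\,n^d)$ vertices of level at most $k$ and index at most $j$.
\end{lemma}

\begin{proof}
Form $R$ by keeping each function independently with probability $p=1/(2k)$. Each such vertex is a vertex of level $0$ of $R$ with probability at least $p^{d+1}(1-p)^k\ge p^{d+1}/2$. Moreover, $V_j(R)\le C\omega_j(G)\binom{|R|}{d}$, whose mean is at most $C\omega_j(G)(pn)^d$.
\end{proof}

A \emph{$t$-chain} is a sequence $h_1<\cdots<h_t$ of positive integers. It \emph{fits} a set $\Sigma$ of integers if $h_1\in\Sigma$ and $\Sigma$ meets each of $[h_1,h_2),\ldots,[h_{t-1},h_t),[h_t,\infty)$.

\begin{lemma}[Chains]\label{lm:chain}
For all integers $i,t,x\ge1$, there is a set $\mathcal C(i,t,x)$ of $t$-chains with two properties.
\begin{enumerate}[label=(\alph*)]
\item At most $\binom{i+t}{t}(2x)^th^{t(i-1)}$ of them start at any given $h$.
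\item Every $\Sigma\subset[1,\Ack_i(x))$ with $|\Sigma|\ge\binom{i+t}{t}$ is fitted by one of them.
\end{enumerate}
\end{lemma}

\begin{proof}
If $i=1$ or $t=1$, take all chains in $[1,\Ack_i(x))$. Otherwise, let $b_u=\Ack_i(u)$, so that $b_0=1$ and $b_u=\Ack_{i-1}(b_{u-1})$. For each $u=1,\ldots,x$, we include the chains of $\mathcal C(i-1,t,b_{u-1})$ that start in $[b_{u-1},b_u)$. We also include the chains of $\mathcal C(i,t-1,x)$ that end below $b_{u-1}$, extended by $b_{u-1}$.

A given $h$ lies in at most one interval $[b_{u-1},b_u)$, and then $b_{u-1}\le h$. The number of chains that start at $h$ is therefore at most
\[
\tbinom{i+t-1}{t}(2h)^th^{t(i-2)}+x\tbinom{i+t-1}{t-1}(2x)^{t-1}h^{(t-1)(i-1)},
\]
which gives (a).

For (b), let $\max\Sigma\in[b_{u-1},b_u)$. If this interval contains at least $\binom{i+t-1}{t}$ elements of $\Sigma$, a chain of the first kind fits them, and hence fits $\Sigma$. Otherwise, at least $\binom{i+t-1}{t-1}$ elements lie below $b_{u-1}$. A chain of $\mathcal C(i,t-1,x)$ fits those, and its extension by $b_{u-1}$ fits $\Sigma$.
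\end{proof}

\subsection{A Large Excess Creates Many Probes}

\begin{proof}[Proof of Proposition \ref{pr:many}]
Write $\omega=\omega(F)$, $\omega_j=\omega_j(F)$, $\alpha=\alpha(|F|)$, and $a=1+6/\varepsilon$.

\emph{Step 1: choice of an index.} Set $M_j=\omega^{(a+1)^{-(j+1)}}$, so that $M_{-1}=\omega$ and $M_{j-1}=M_j^{a+1}$. Let $j\ge0$ be the least integer with $\omega_j\ge\omega/M_j$. Then $j\le Q$ and $\omega_{j-1}\le\omega/M_{j-1}$. With $M=M_j$, we obtain
\begin{equation}\label{eq:gap}
\omega_j\ge\omega/M,\qquad \omega_j\ge M^a\omega_{j-1}.
\end{equation}
By increasing $C'$, we can make $(\log M)/\alpha^{2s}$ as large as we wish. We do so below without further mention. Choose $G\subset F$ with $V_j(G)=\omega_jn^d$, where $n=|G|$. From now on, vertices, steps, and levels refer to $G$.

\emph{Step 2: well-spaced vertices.} Let $v=(x,T)$ have level $0$ and index at most $j$. For $g\in T$, let $u_g$ be the vector with $(\nabla g-\nabla f)(x)\cdot u_g=1$ for all $f\in T\setminus\{g\}$. It is tangent to $Y_{T\setminus\{g\}}$. The sum of the $u_g$ is orthogonal to all differences of gradients, so it vanishes. Hence some $u_g$ has a negative first coordinate. On the corresponding arc, $g$ passes below the other functions of $T$ just to the right of $v$. We attach $v$ to this arc.

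Suppose that one of the next $k_0$ vertices to the right has level $0$. Then $g$ crosses the arc again within these steps. This gives a vertex $(x',T)$ of level at most $k_0$ and index at most $j-1$. Since each $T$ has $O(1)$ vertices, Lemma \ref{lm:cs} shows that this happens for at most $Ck_0\omega_{j-1}n^d$ vertices $v$.

Take $k_0=\lfloor cM^a\rfloor$ with $c$ small. By \eqref{eq:gap}, at least $\omega_jn^d/2$ vertices remain. We call them \emph{marks}. Marks attached to the same arc are more than $k_0$ steps apart.

\emph{Step 3: many scales.} Let $u=\lfloor\log_4M\rfloor$. On each arc, form groups of $4^u$ consecutive marks. This leaves out $O(Mn^d)$ marks, while $\omega_j\ge M^a$. There are thus at least $\omega_jn^d/(4M)\ge\omega n^d/(4M^2)$ groups.

View a group as a set $P_0$ of integer positions on its arc. Given $P_i$, of diameter $D_i$, divide its convex hull into four equal intervals, and let $P_{i+1}$ be the part of $P_i$ in the most populated one. Then $|P_i|\ge4^{u-i}$ and $D_{i+1}\le D_i/4$. Pick $v_0\in P_u$. For $i<u$, some mark of $P_i$ is at a positive distance in $[D_i/2,D_i]$ from $v_0$, and each of these distances is at least twice the next. At least $u/2$ of these marks lie on the same side of $v_0$.

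Let $\Sigma$ be the set of numbers $\lfloor\log_2\delta\rfloor$, where $\delta$ runs over their distances from $v_0$. Then $|\Sigma|\ge u/2\ge\binom{\alpha+2s}{2s}$. An arc has $O(|F|)$ vertices, and $|F|\ge c\omega$ is large, so $\Sigma\subset[1,\Ack_\alpha(\alpha))$.

\emph{Step 4: common scales.} Assign to each group a chain of $\mathcal C(\alpha,2s,\alpha)$ that fits its set $\Sigma$. For some $h$, a fraction at least $1/(2h^2)$ of the groups receive a chain that starts at $h$. By Lemma \ref{lm:chain}, one chain $h=h_1<\cdots<h_{2s}$ is then assigned to a fraction at least $1/J$ of all groups, where
\[
J=2h^2\tbinom{\alpha+2s}{2s}(2\alpha)^{2s}h^{2s\alpha}.
\]
For $l=1,\ldots,s$, set $k_l=2^{h_{2l-1}}$. Each of these groups has a mark at a distance $\delta_l\in[k_l,2^{h_{2l}})$ from $v_0$ on the chosen side, and $2^{h_{2l}}\le k_{l+1}/2$ for $l<s$. It therefore yields a probe. Each probe stays within the span of its group, so the probes form a system.

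Since $h\in\Sigma$, we have $k_1=2^h\ge k_0/2\ge M^{a-1}$. It follows that $k_1\ge K$, that $4M^2\le k_1^{\varepsilon/2}$, and that $h\ge\alpha^2$. The last inequality gives $\log_2J\le C_s\sqrt h\log h\le\varepsilon h/2$. The number of probes is thus at least $\omega n^d/(4M^2J)\ge\omega n^dk_1^{-\varepsilon}$.
\end{proof}

\subsection{Probes Are Scarce}

\begin{proof}[Proof of Proposition \ref{pr:few}]
We use the weak bound $V(G')=O(|G'|^{d+1/2})$. It is due to Sharir \cite{Sha}. It also follows from Corollary \ref{cr:overlay}, whose proof does not use this proposition. Fix $s\ge2$ such that
\begin{equation}\label{eq:s}
V(G')<\frac{s^{d+1}}{d+1}\qquad\text{whenever }|G'|\le(d+1)s.
\end{equation}
The constants below do not depend on $\varepsilon\le1/2$, which is chosen in Step 5. The threshold $K$ is chosen last.

Write $n=|G|$, $\omega=\omega(G)$, $k=k_1\ge K$, and $\Lambda=k^{2\varepsilon}$. Assume that a system has at least $\omega n^dk^{-\varepsilon}$ probes. Note that a vertex belongs to at most $d+1$ of them.

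\emph{Step 1: cutting the surfaces.} Fix $j\le s$. For $\sigma\subset G$ with $|\sigma|=d-1$, consider the vertices $(x,T)$ of level at most $2k_j$ with $T\supset\sigma$. Join two of them when they are consecutive on an arc of some $Y_\tau$ with $\tau\supset\sigma$. This graph is drawn without crossings on the surface $Y_\sigma$.

By Lemma \ref{lm:cs}, these graphs have $O(\omega k_jn^d)$ vertices altogether. Apply (T2) to each of them with $r=(\Lambda k_j)^2$, and let $Z_j$ be the set of all deleted vertices. Then
\begin{equation}\label{eq:cut}
|Z_j|=O(\omega n^d/\Lambda).
\end{equation}
After the removal of $Z_j$, we call the components of the graph on $Y_\sigma$ the \emph{$j$-blocks} of $\sigma$. The \emph{pool} of a $j$-block is the set of functions outside $\sigma$ that occur in at least $k_j/\Lambda$ of its vertices. A block has at most $(\Lambda k_j)^2$ vertices, each with two functions outside $\sigma$. Its pool thus has at most $2\Lambda^3k_j$ elements.

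A vertex of level at most $k_j$ is \emph{$j$-good} if each of its arcs has at least $k_j/\Lambda$ vertices and contains no element of $Z_j$ within $k_j$ steps of it. There are $O(n^d)$ arcs. By \eqref{eq:cut}, only $O(\omega k_jn^d/\Lambda)$ vertices of level at most $k_j$ fail to be $j$-good. We shall use the following fact.
\begin{quote}
$(\ast)$ If a $j$-good vertex $(x,T)$ lies in a $j$-block of $\sigma$, then both functions of $T\setminus\sigma$ belong to the pool of that block.
\end{quote}
Indeed, let $g\in T\setminus\sigma$. On the arc of $Y_{\sigma\cup\{g\}}$ through the vertex, at least $k_j/\Lambda$ vertices are within $k_j$ steps. They have level at most $2k_j$ and avoid $Z_j$, so they all lie in the block.

\emph{Step 2: pairs and lines.} Let $\mathcal W$ be the set of pairs $w=(p,v)$, where $p=(v_0,v_1,\ldots)$ is a probe and $v\in\{v_1,\ldots,v_k\}$, that satisfy two conditions.
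\begin{enumerate}[label=(\alph*)]
\item For every $j$, none of $v_0,\ldots,v_{k_j}$ is in $Z_j$, and at least half of the vertices in the $j$th window are $j$-good.
\item The vertex $v$ is $1$-good, and no element of $Z_1\cup\cdots\cup Z_s$ is within $k$ steps of $v$ on any of its arcs.
\end{enumerate}
By Step 1, condition (a) excludes $O(\omega n^d/\Lambda)$ probes, and condition (b) excludes $O(\omega kn^d/\Lambda)$ pairs. For large $K$, this leaves
\begin{equation}\label{eq:W}
|\mathcal W|\ge\tfrac12\,\omega n^dk^{1-\varepsilon}.
\end{equation}
Let $f_1(w),\ldots,f_d(w)$ be the functions that define the arc of $p$, in a fixed order, and let $f_0(w)$ be the function that crosses it at $v$. Only $O(1)$ pairs have the same $(f_0,\ldots,f_d)$.

Divide each arc into \emph{runs} of $k$ consecutive vertices, the last run possibly being shorter. For $1\le i\le d$, the \emph{$i$-run} of $w$ is the run through $v$ on the arc defined by the $f_l(w)$ with $l\in\{0,\ldots,d\}\setminus\{i\}$. Two pairs are on the same \emph{$i$-line} if they have the same $i$-run and the same $f_l$ for all these $l$.

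The vertices of an $i$-run have level at most $2k$ and, by (b), avoid all the sets $Z_j$. By Lemma \ref{lm:cs}, there are $O(\omega n^d)$ full runs with such levels, and there is at most one shorter run per arc. Hence there are $O(\omega n^d)$ lines.

\emph{Step 3: pairs on a line share their pools.} We attach $d+s$ sets of functions to each $w=(p,v)\in\mathcal W$.
\begin{itemize}
\item For $1\le l\le d$, let $H_l(w)$ be the set of values of $f_l$ on the $l$-line of $w$.
\item For $1\le j\le s$, let $H_{d+j}(w)$ be the set of functions that cross $p$ at a $j$-good vertex of its $j$th window. By (a), $|H_{d+j}(w)|\ge ck_j$.
\end{itemize}
Call $w$ \emph{rich} if $|H_l(w)|\ge k/\Lambda$ for all $l\le d$. The number of pairs that are not rich is $O(\omega n^dk/\Lambda)$, which is at most $|\mathcal W|/4$.

We claim that, for every line $\ell$ and every $l\le d+s$, there is a set $U(\ell,l)\subset G$ such that
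\begin{equation}\label{eq:pool}
H_l(w)\subset U(\ell,l),\qquad |U(\ell,l)|\le C\Lambda^4|H_l(w)|\qquad\text{for all rich }w\in\ell.
\end{equation}
Let $\ell$ be an $i$-line. There are three cases.
\begin{itemize}
\item If $l=i$, then $H_l(w)$ is constant on $\ell$, and we take this set.
\item If $l\le d$ and $l\ne i$, let $\sigma=\{f_0,\ldots,f_d\}\setminus\{f_i,f_l\}$, which is constant on $\ell$. The run of $\ell$ lies in one $1$-block of $\sigma$. For $w=(p,v)\in\ell$, the $l$-run of $w$ is also on $Y_\sigma$ and meets the run of $\ell$ at $v$. It thus lies in the same block. By $(\ast)$, the pool of this block contains $H_l(w)$.
\item If $l=d+j$, let $\sigma=\{f_1,\ldots,f_d\}\setminus\{f_i\}$, which is constant on $\ell$. The run of $\ell$ lies in one $j$-block of $\sigma$. For $w=(p,v)\in\ell$, the vertices $v_0,\ldots,v_{k_j}$ of $p$ are on $Y_\sigma$, have level at most $k_j$, avoid $Z_j$, and include $v$. They thus lie in the same block. By $(\ast)$, its pool contains $H_l(w)$.
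\end{itemize}
In the last two cases, we take the pool as $U(\ell,l)$. The bound on its size gives \eqref{eq:pool}.

\emph{Step 4: coloring.} The \emph{list} of a run is the set of functions that occur in its vertices. It has at most $k+d$ elements. It consists of the functions that agree with those defining the arc somewhere on a given subarc. This is a semialgebraic condition of bounded complexity on the coefficients that describe them, so (T1) applies to lists.

Let $\theta$ be a small constant, and let $q$ be given by (T1). For every $q$-tuple $\mathbf g$ of functions that is contained in some list, fix one such list $X(\mathbf g)$. Now choose $q$ independent and uniformly random orderings of $G$. The \emph{signature} of a nonempty set $H\subset G$ is the $q$-tuple of its first elements in these orderings. It consists of $q$ independent uniform samples from $H$. The \emph{color} of $w$ is the sequence $\mathbf g_1(w),\ldots,\mathbf g_{d+s}(w)$ of the signatures of $H_1(w),\ldots,H_{d+s}(w)$. Let $\mathcal W'$ be the set of rich pairs that satisfy two further conditions.
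\begin{enumerate}[label=(\alph*),start=3]
\item For each line $\ell$ through $w$, each $l$, and each ordering, the first element of $H_l(w)$ is among the first $C_*\Lambda^4$ elements of $U(\ell,l)$.
\item For $1\le i\le d$, we have $f_i(w)\in X(\mathbf g_i(w))$.
\end{enumerate}
For $H\subset U$, the position in $U$ of the first element of $H$ has mean $(|U|+1)/(|H|+1)\le|U|/|H|$. By \eqref{eq:pool} and Markov's inequality, a rich pair violates (c) with probability at most $1/8$ if the constant $C_*$ is large.

For (d), fix an $i$-line. Its set $H_i$ is contained in the list of its run, so $X(\mathbf g_i)$ is defined, and it contains all $q$ samples. By (T1), it misses on average a fraction at most $2\theta$ of $H_i$. Each element of $H_i$ is the value of $f_i$ at no fewer than one and no more than $O(1)$ pairs of the line. For small $\theta$, at most $|\mathcal W|/8$ pairs thus violate (d) on average.

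We can therefore fix the orderings so that $|\mathcal W'|\ge|\mathcal W|/2$. By (c), the pairs of $\mathcal W'$ on any line have $O(\Lambda^{4q(d+s)})$ colors.

\emph{Step 5: a grid.} A \emph{class} is the set of pairs of $\mathcal W'$ with a given color on a given line. There are $O(\omega n^d\Lambda^{4q(d+s)})$ classes. Set
\[
m=c\,k^{1-\varepsilon(1+8q(d+s))},
\]
and repeatedly delete the pairs of any class that has fewer than $m$ pairs left. For small $c$, \eqref{eq:W} shows that some pairs survive. Fix a color of a surviving pair. Let $E$ be the set of tuples $(f_1(w),\ldots,f_d(w))$ of the survivors of this color.

By (d), $E$ is contained in a product of $d$ sets of size at most $k+d$. Each coordinate of each tuple of $E$ can be given at least $c'm$ values within $E$, the other coordinates being fixed. By induction on $d$, this implies that $|E|\ge(c'm)^d$. Choose $\varepsilon$ such that
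\[
d\,\varepsilon\,(1+8q(d+s))<1/s^{d-1}.
\]
For large $K$, (T3) yields sets $B_1,\ldots,B_d$ of size $s$ with $B_1\times\cdots\times B_d\subset E$. They are disjoint, because the entries of a tuple are distinct.

\emph{Step 6: contradiction.} Let $g_j$ be the first entry of the signature $\mathbf g_{d+j}$ in the fixed color, and let
\[
G'=B_1\cup\cdots\cup B_d\cup\{g_1,\ldots,g_s\}.
\]
Each of the $s^d$ curves given by $B_1\times\cdots\times B_d$ carries a probe that is crossed by $g_j$ in its $j$th window, for every $j$.

Walk along such a probe from $v_{\delta_{j-1}}$, inclusive, to the first vertex at which the crossing function belongs to $G'$. This happens before $v_{\delta_j}$. No function is below the arc at the start, and no function of $G'$ crosses it on the way. We thus reach a vertex of level $0$ of $G'$.

This gives $s$ distinct vertices on each of $s^d$ curves, and a vertex lies on $d+1$ curves. Hence $V(G')\ge s^{d+1}/(d+1)$, which contradicts \eqref{eq:s}.
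\end{proof}

\subsection{The Envelope Bound and Its Corollaries}

\begin{proof}[Proof of Theorem \ref{th:env}]
For $d=1$, see \cite{ASS}. For $d\ge2$, take $s,\varepsilon,K$ from Proposition \ref{pr:few}. Since $\omega(G)\le\omega(F)$ for $G\subset F$, the conclusion of Proposition \ref{pr:many} cannot hold. Hence $V(F)\le\omega(F)n^d\le n^d2^{C'\alpha(n)^{2s}}$. The map $T_F$ takes at most $V(F)$ values of size $d+1$ and $O(n^d)$ smaller values. Lemma \ref{lm:faces} concludes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cr:patch}]
For each patch $f$, there is a nonzero polynomial $P_f$ of bounded degree such that, on each component of $\{P_f\ne0\}$, $f$ is either undefined or $C^1$ \cite{BPR}. The finitely many inner vertices persist when small constants are added to the functions, and each position depends on these constants through a submersion. We may thus assume that no $P_f$ vanishes at any of these vertices.

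Let $\psi$ be a $C^1$ piecewise-polynomial function that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Replace $f$ by $y_0+\psi(P_f^2/\eta)(f-y_0)$ where $f$ is defined, and by $y_0$ elsewhere. The new functions are $C^1$ on $\R^d$ and have bounded complexity. For large $y_0$ and small $\eta$, the vertices are still inner vertices of their envelope. They survive the addition of small generic constants, after which Theorem \ref{th:env} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cr:maxout}]
Apply Theorem \ref{th:env} to the polynomials $-(w_j^T\gamma+b_j)$, where $w_j$ and $b_j$ are the weights and biases. They are in general position for almost all biases.
\end{proof}

\section{Proofs for Section \ref{sc:net}}\label{ap:net}

\subsection{Partitions and Separated Families}

A set \emph{splits} a finite set if it contains some of its points but not all.

\begin{lemma}\label{lm:part}
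There is a constant $C_0\ge1$ with the following property. Let $S\subset\R^d$ be finite, let $\mathcal B$ be a finite collection of sets of complexity at most $b$, and let $1\le D\le|S|^{1/d}$. Then $S$ has a partition into $r\le C_0D^d$ parts of size at most $|S|/D^d$ such that each $B\in\mathcal B$ splits at most $z=C_0D^{d-1}$ parts.
\end{lemma}

\begin{proof}
Let $\eta>0$ be smaller than every nonzero $|P(x)|$, where $x\in S$ and $P$ is a polynomial that describes a set of $\mathcal B$. On $S$, the signs of $P\pm\eta$ are nonzero and determine the sign of $P$. Move the points slightly, keeping the signs of all $P\pm\eta$, so that their coordinates become algebraically independent.

Apply (T4) to the moved points. The zero set of the partitioning polynomial contains only $O(D^d)$ of them, and we make each of these a part. The other parts are given by the components. If $B$ splits such a part, then one of its at most $2b$ polynomials $P\pm\eta$ changes sign on the component.
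\end{proof}

\begin{lemma}\label{lm:inc}
There is a constant $q$ with the following property. Let $S_1,\ldots,S_r$ be nonempty finite sets, and let $\mathcal F$ be a $b$-separated family whose separators each split at most $z\ge1$ of them. Then at most $4z|\mathcal F|+r^{q+1}$ pairs $(A,j)$ with $A\in\mathcal F$ satisfy $A\cap S_j\ne\emptyset$.
\end{lemma}

\begin{proof}
Choose $x_j\in S_j$. Call $A$ \emph{wide} if it meets at least $4z$ of the sets, and then let $\mu_A$ be the uniform measure on the corresponding $x_j$. Let $B$ separate two wide members $A\subset B$ and $A'$. If $B$ does not split $S_j$, then $x_j\in B$ when $A$ meets $S_j$, and $x_j\notin B$ when $A'$ does. Hence $\mu_A(B)\ge3/4$ and $\mu_{A'}(B)\le1/4$.

By (T1) with $\theta=1/5$, each $\mu_A$ is approximated within $1/5$, on all sets of complexity at most $b$, by a $q$-tuple of the $x_j$. Two wide members cannot have the same tuple. There are thus at most $r^q$ wide members, and each meets at most $r$ sets.
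\end{proof}

\subsection{Upper Bound for Arrangements}

\begin{proof}[Proof of Theorem \ref{th:arr}]
Choose one point in each nonempty intersection. We obtain a finite set $S$, which we may assume to be nonempty, with $N$ partitions that are $b$-separated and together distinguish its points. Let $n\ge N$ be their total number of classes. Every nonempty subset of $S$ inherits this structure.

\emph{Step 1: one round.} Apply Lemma \ref{lm:part} to the separators, and put $R=(C_0D^d)^{q+1}$. Suppose that the parts carry nonnegative weights $\Phi_j$ with $\sum_j\Phi_j\le5z\Phi$, for some $\Phi>0$.

The part of a uniformly random point has fewer than $|S|/(3C_0D^d)$ points with probability at most $1/3$. Its mean weight is at most $D^{-d}\sum_j\Phi_j\le5C_0\Phi/D$. With $C_1=15C_0$, Markov's inequality yields a part with
\begin{equation}\label{eq:round}
|S|\le C_1D^d|S_j|,\qquad \Phi_j\le C_1\Phi/D.
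\end{equation}
A \emph{round} replaces $S$ by this part.

\emph{Step 2: a first bound.} We show that
\begin{equation}\label{eq:first}
|S|\le Cn^de^{C\sqrt{\log n}}.
\end{equation}
Use $D=C_1e^{1+\sqrt{\log n}}$ in every round, with the initial value of $n$. Give weight $0$ to a partition with one class, weight $1$ to one with two classes, and weight $Rm$ to one with $m\ge3$ classes. The total weight $\Phi$ is initially at most $Rn$.

Before each round, replace every partition with $3\le m\le R$ classes by the $\binom m2$ two-class partitions given by its separators. The points are still distinguished, and $\Phi$ does not increase. A two-class partition has total weight at most $z$ on the parts. By Lemma \ref{lm:inc}, one with $m>R$ classes has total weight at most $R(4zm+R)\le5zRm$. Hence \eqref{eq:round} applies.

We stop when $|S|<D^d$. Before that, $\Phi\ge1$. The number $t$ of rounds thus satisfies $(D/C_1)^{t-1}\le Rn$, so $t=O(1+\sqrt{\log n})$. The initial set has at most
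\[
(C_1D^d)^tD^d\le C_1^{(d+1)t}D^{2d}(Rn)^d
\]
points, which proves \eqref{eq:first}.

\emph{Step 3: long rounds.} Return to the $N$ original partitions, and now let $\Phi=n$. Put $u=n/N$, $\vartheta=1/(2d(q+1))$, and $D=u^\vartheta$. If $u$ exceeds a large constant $u_0$, then $NR\le n$, and Lemma \ref{lm:inc} gives $\sum_j\Phi_j\le5zn$.

So either $|S|<D^d\le n^d$, or a round yields a set $S'$ with $n'$ classes such that
\[
\frac{|S|}{n^d}\le C_1^{d+1}\frac{|S'|}{(n')^d},\qquad \frac{n'}N\le C_1u^{1-\vartheta}\le u^{1-\vartheta/2}.
\]
We repeat this with the updated value of $u$. After $O(\log(2+\log n))$ rounds, the current set satisfies $|S|\le n^d$ or $n\le u_0N$. In the second case, we apply \eqref{eq:first}. For the initial set, this gives
\begin{equation}\label{eq:second}
|S|\le Cn^d(1+\log n)^Ce^{C\sqrt{\log N}}.
\end{equation}

\emph{Step 4: unequal sizes.} Families with one member can be dropped. If $N\le d$, then $\beta^d=\prod_kn_k$ and there is nothing to prove. Otherwise, order the numbers $m_k=n_k-1\ge1$ decreasingly, and set $\nu=\sum_{k\ge d}m_k$.

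Divide each $\mathcal F_k$ with $k<d$ into at most $(m_k+\nu)/\nu$ subfamilies of at most $\nu$ members. Each choice of subfamilies leaves at most $(d+1)\nu$ members in total. Since $\nu\le N\kappa$, \eqref{eq:second} bounds the number of nonempty intersections by
\[
C(1+\log\kappa)^Ce^{C\sqrt{\log N}}\ \nu\prod_{k<d}(m_k+\nu).
\]
Finally,
\[
\nu\prod_{k<d}(m_k+\nu)\le\prod_{k=1}^d\sum_{i\ge k}m_i\le\sum_{i_1,\ldots,i_d\text{ distinct}}m_{i_1}\cdots m_{i_d}\le d!\,\beta^d(n_1,\ldots,n_N).\qedhere
\]
\end{proof}

\subsection{Overlays and Compositions}

\begin{proof}[Proof of Corollary \ref{cr:overlay}]
By Lemma \ref{lm:faces}, it suffices to count the values $(T_1,\ldots,T_N)$ of $\mathbf T$ with prescribed sizes $|T_k|=t_k\le d+1$. Color each $F_k$ at random with $t_k$ colors. A given value uses every color exactly once with probability bounded below. Some coloring therefore achieves this for a constant fraction of the values.

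For a function $f$, let $A_f$ be the set on which $f$ is strictly below all other functions of its family and color. For each family and color, the $A_f$ are separated by the sets $\{f<g\}$, which have bounded complexity. Distinct values that use every color once give distinct tuples of sets $A_f$ with a common point. We conclude with \eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:deep}]
Two regions of a convex partition lie on opposite sides of a hyperplane, to which the generic direction $u$ is not parallel. After ties are broken, one of them lies in a closed half-space and the other in its complement.

Fix the pattern of the first $\ell-1$ layers. On the inputs with this pattern, these layers agree with one affine map. The preimage of a half-space under this map is a half-space, empty, or the whole space. Hence the $k$th component of $f_\ell$ divides the corresponding points of the chart into a $b$-separated family with at most $\kappa_{\ell,k}$ members. Theorem \ref{th:arr} bounds the number of ways to extend the pattern to layer $\ell$. Multiplying over $\ell$ gives the result.
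\end{proof}

\end{document}
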